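# On Sketching the Rank, the Eigenvalues and the Singular Values Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Several problems about a real $n\times n$ matrix are known to need $\Omega(n^2)$ linear measurements. Such a bound does not say whether the measurements must determine the matrix. We ask how much of the matrix has to be measured, allowing arbitrary linear measurements in adaptive rounds, and we find the exact number. It is about one half, three quarters, or all of the matrix, depending on the problem.

1. Distinguishing rank $d$ from full rank in $t$ rounds takes exactly $(d+1)^2-\mathrm{ex}(d+1,K_{t+1})$ measurements, where $\mathrm{ex}$ is the Turán number. This is $(d+1)^2$ for an ordinary sketch and $\binom{d+2}{2}$ for unlimited rounds. The value for $d=n-1$ is also the exact cost of computing the determinant and of solving a linear system.
2. Computing one eigenvalue takes exactly $n^2-\lfloor (n-1)^2/4\rfloor$ adaptive measurements, and this many give the whole characteristic polynomial.
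3. Computing one singular value or one singular vector takes all $n^2$ measurements.

The lower bounds hold for randomized algorithms and persist at sufficiently high finite accuracy. Each is a sharp threshold: with one measurement fewer, no algorithm does better than guessing.

## 1 Introduction

A linear sketch replaces a matrix $A$ by a short list of measurements $\langle X_i,A\rangle$, from which some quantity is to be computed. Li, Nguyễn and Woodruff [9] began the systematic study of sketches for the rank, the Schatten norms and the top singular vector. For the rank, they showed that $d^2$ fixed entries of a random rank-$d$ matrix $UV^T$ cannot reveal whether a little noise has been added to it. They deduced that bilinear sketches $SAT$ need $\Omega(n^2)$ dimensions.

A quadratic bound is usually read as saying that one may as well store $A$. But the bound $d^2$ is unusually precise, since $(d+1)^2$ entries do reveal the noise. This suggests taking the usual reading literally. *Which of these problems can be solved without learning the matrix, and exactly how much of it can stay unknown?* At this resolution, problems that look equally hard turn out to be different.

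**Sketching Model.** We use the general linear sketches of [9] and allow several rounds. In each of $t$ rounds the algorithm chooses a list of linear functionals on $\mathbb R^{n\times n}$ and learns their exact values on $A$. Its choices, including the length of each list and the output, are arbitrary Borel functions of a random seed and the earlier answers. The cost $k$ is the worst-case total number of functionals. One round is an ordinary sketch, and $t$ rounds correspond to maintaining a sketch in each of $t$ passes over a stream. Bilinear sketches, matrix-vector products and queries $u^TAv$ are special cases.

**Previous Results.** For approximating the rank with one general sketch, [9] gives a lower bound of $\Omega(\sqrt n)$. Li and Woodruff [10] later settled the order of growth for the operator norm. Yang [18] settled it, up to logarithmic factors, for the remaining Schatten norms. These results concern one round. Kacham and Woodruff [8] prove trade-offs between rounds and measurements for low-rank recovery and singular vectors.

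For rank testing, the upper bound $(d+1)^2$ is standard [3]. Quadratic or nearly quadratic lower bounds are known over finite fields [3, 13, 15]. They count bits, and so do not apply to real measurements. Over the reals, adaptive bounds are known for matrix-vector products [16] and for queries $u^TAv$ [13]. We know of no earlier exact bound for randomized algorithms with general measurements.

Two algebraic results are close to the two ends of our rank trade-off. An affine space of matrices of rank greater than $d$ has codimension at least $\binom{d+2}2$ [11, 14], which gives that bound for *deterministic* algorithms. For one round, the underlying algebra is related to work on determinantal ideals [1].

**Our Results.** Write $D=b_1+\dots+b_t$ with nonnegative integers $b_i$ that are as equal as possible, and put
$$Q_t(D)=\frac12\Big(D^2+\sum_{i=1}^t b_i^2\Big).$$
Thus $Q_1(D)=D^2$, $Q_2(D)=\lceil 3D^2/4\rceil$, and $Q_t(D)=\binom{D+1}2$ for $t\ge D$. By Turán's theorem, the saving $D^2-Q_t(D)$ is the largest number of edges in a graph on $D$ vertices with no clique of size $t+1$. Table 1 lists our bounds.

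| Problem | One round | $t$ rounds | Unlimited rounds |
|---|---|---|---|
| Rank $\le d$ versus rank $n$ | $(d+1)^2$ | $Q_t(d+1)$ | $\binom{d+2}2$ |
| Rank within a factor $\alpha$, with $D=\lceil n/\alpha\rceil$ | $D^2$ | $Q_t(D)$ | $\binom{D+1}2$ |
| Determinant, or solving $Ax=b$ | $n^2$ | $Q_t(n)$ | $\binom{n+1}2$ |
| One eigenvalue, or all of them | $n^2$ | open | $n^2-\lfloor (n-1)^2/4\rfloor$ |
| One singular value or vector | $n^2$ | $n^2$ | $n^2$ |

Table 1: The exact number of measurements, for every $n\ge2$ and every fixed success probability above $1/2$. Each formula is both an upper and a lower bound.

For example, the determinant of a $3\times3$ matrix costs 6 measurements, an eigenvalue costs 8, and the operator norm costs 9. The first column shows that, for the rank, no general sketch improves on the Gaussian bilinear sketch by even one dimension.

**Our Techniques for Rank.** We keep the hard pair $UV^T$ and $UV^T+\gamma G$ of [9], and reduce to the case $n=d+1$. The matrices consistent with a transcript form an affine space $M+K$. To detect vanishingly small noise, an algorithm must reach such a space consisting entirely of singular matrices. This goal is semialgebraic, so we can replace the algorithm, locally, by an analytic one.

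The number of rounds enters through error propagation. Take $Y\in K$ and a large $s$, and perturb $M+sY$ by $\Delta$. The first answers move by $O(\|\Delta\|)$. So the second-round functionals move by $O(\|\Delta\|)$, and their answers by $O(s\|\Delta\|)$. After $t$ rounds the error is $O(s^{t-1}\|\Delta\|)$. On the other hand, a nilpotent $N$ with $N^t\ne0$ has $\|(I+sN)^{-1}\|=\Omega(s^t)$. Comparing these rates lets us deform $K$ into a space of matrices with $N^t=0$, whose dimension was bounded by Gerstenhaber [7].

**Our Algorithms.** For the rank we apply a block form of Purcell's elimination method [12] to a bilinear sketch. For eigenvalues we build the Arnoldi basis [2] while measuring only below the diagonal. In that basis the characteristic polynomial is an affine function of a block of about $n^2/4$ entries, so $n$ measurements can replace the whole block.

**Our Techniques for Eigenvalues and Singular Values.** We follow the Galois group of the characteristic polynomial as answers arrive. Each answer replaces the group by a normal subgroup, so the algorithm cannot isolate one root without separating all of them. Just before this happens the group is still $S_n$, although every direction that will remain unmeasured already preserves the spectrum. Second-order perturbation theory makes these directions isotropic for a quadratic form. Combined with the symmetry among the eigenvalues, this gives the sharp bound $\lfloor (n-1)^2/4\rfloor$ on their dimension.

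Two questions remain.

**Open Question 1:** What is the exact cost of an eigenvalue in $t$ rounds?

**Open Question 2:** The noise level and the accuracy in our lower bounds depend only on $n$ and the error probability, but they come from a compactness argument and are not explicit. Do the constants $1/2$, $3/4$ and $1$ already appear at accuracy $1/\mathrm{poly}(n)$?

## 2 Preliminaries

**Notation.** We write $\mathcal G(m,n)$ for the law of an $m\times n$ matrix of independent standard Gaussians, and $\partial_Z$ for the derivative in direction $Z$. The distance $d_{TV}$ is the largest difference between the probabilities that two laws give to an event. Functionals are identified with matrices through $\langle X,A\rangle=\operatorname{tr}(X^TA)$.

**Transcripts and cells.** Our distributional lower bounds are uniform over deterministic algorithms, so we fix the seed. By orthonormalizing, dropping dependent functionals and padding the last round, we assume that the algorithm makes exactly $k\le n^2$ orthonormal measurements $\ell_1,\dots,\ell_k$.

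The *transcript* is the vector $c$ of answers, and $L_c$ is the list of functionals used when the answers are $c$. A matrix $A$ has transcript $c$ if and only if $L_cA=c$. We use the same notation for prefixes of a transcript. The *cell* $\Lambda_j$ is the affine space of matrices consistent with the first $j$ answers. Its space of directions $K_j$ has dimension $n^2-j$.

Unless stated otherwise, "almost surely" refers to $A\sim\mathcal G(n,n)$. Then $c\sim N(0,I_k)$, and given the first $j$ answers, $A$ has a density on $\Lambda_j$. In particular, each answer almost surely avoids any finite set determined by the earlier ones. The properties of cells used below are semialgebraic, so the corresponding events are measurable. Zeros and factors of a polynomial on a cell are taken over $\mathbb C$.

**Regular polynomials.** For a polynomial $f$ on a complex affine space, let $\Sigma(f)=\{f=0,\ df=0\}$. For $r\geq 1$, call $f$ *$r$-regular* if $\Sigma(f)$ is empty or has codimension at least $r$.

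Being 2-regular is the same as being squarefree. If $f=f_1f_2$ is 3-regular, then $f_1$ and $f_2$ have no common zero: their common zeros lie in $\Sigma(f)$ and would have codimension at most 2. The determinant is 3-regular, because the matrices of corank at least 2 have codimension 4.

**Lemma 2.1.** *If $f(A)$ is $r$-regular on $\mathbb C^{n\times n}$, then almost surely it is $r$-regular on every $\Lambda_j$. The same holds for a polynomial $f(A,z)$ and the spaces $\Lambda_j\times\mathbb C$.*

**Monodromy.** Let $F(A,z)$ be a polynomial, monic of degree $n\geq 2$ in $z$, whose discriminant is not identically zero on an affine space $\Lambda$. Continuing the roots along complex loops in $\Lambda$ gives a group $\Gamma(\Lambda)\le S_n$, which is the Galois group of $F$ over $\mathbb C(\Lambda)$. We use three standard facts:

- A root is fixed by $\Gamma(\Lambda)$ if and only if it is a polynomial on $\Lambda$.
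- $\Gamma(\Lambda)$ lies in the alternating group $A_n$ if and only if the discriminant is a square.
- $\Gamma(\Lambda)=S_n$ if and only if the manifold of tuples $(A,z_1,\dots,z_n)$, with $A\in\Lambda$ and distinct ordered roots $z_i$, is connected.

**Lemma 2.2.** *Suppose that $\Gamma(\mathbb C^{n\times n})=S_n$. Almost surely the following holds for every $j$. The group $\Gamma(\Lambda_j)$ is either $S_n$ or a subgroup of $A_n$, and if it fixes a root then it is trivial.*

**Nilpotent spaces.** We need the following case of a theorem of Gerstenhaber. Appendix B recalls a short proof.

**Theorem 2.1.** ([7]) *If $\mathcal N\subseteq\mathbb R^{n\times n}$ is a linear space with $N^t=0$ for all $N\in\mathcal N$, then $\dim\mathcal N\le n^2-Q_t(n)$.*

**Compactness.** The next lemma passes from exact problems to finite accuracy.

**Lemma 2.3.** *Let $\Phi(L,c,\gamma)\ge0$ be lower semicontinuous, where $L$ is a list of $k$ orthonormal functionals, $c\in\mathbb R^k$ and $\gamma\in[0,1]$. Then*
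$$v(\gamma)=\inf\int_{\mathbb R^k}\Phi(L_c,c,\gamma)\,dc$$
*is lower semicontinuous, where the infimum is over deterministic $t$-round algorithms.*

The three lemmas are proved in Appendix A.

## 3 Lower Bounds for Rank

### 3.1 Affine spaces of singular matrices

Suppose that $\det P=0$ and $\partial_Z\det(P)=1$. For small $\Delta$, the equation $\det(P+\Delta+\theta Z)=0$ has a unique small solution
$$\theta=\sum_{m\ge1}\theta_m(P,Z;\Delta),$$
where $\theta_m$ is homogeneous of degree $m$ in $\Delta$. The coefficient of $\theta$ in the equation is 1 at $\Delta=0$, so solving for the $\theta_m$ recursively needs no division. Hence each $\theta_m$ is given by a fixed polynomial in $(P,Z,\Delta)$.

**Lemma 3.1.** *Let $M,Z\in\mathbb R^{n\times n}$, and let $K$ be a linear space of matrices. Suppose that for every $Y\in K$:*

*(a) $\det(M+Y)=0$ and $\partial_Z\det(M+Y)=1$;*

*(b) for all $m$ and $\Delta$, the polynomial $s\mapsto\theta_m(M+sY,Z;\Delta)$ has degree at most $m(t-1)$.*

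*Then $\dim K\le n^2-Q_t(n)$.*

*Proof.* We first reduce to the case where $Z$ has rank one. Take a unit vector $u$ with $u^TM=0$, and let $W_\epsilon=I+(\epsilon^{-1}-1)uu^T$. Then $W_\epsilon M=M$, so
$$\det(M+W_\epsilon Y+W_\epsilon\Delta+\theta\,\epsilon W_\epsilon Z)=\epsilon^{-1}\det(M+Y+\Delta+\epsilon\theta Z).$$
Thus (a) and (b) also hold for $(M,\epsilon W_\epsilon Z,W_\epsilon K)$. As $\epsilon\to0$ we have $\epsilon W_\epsilon Z\to uz^T$, where $z=Z^Tu$. Along a subsequence, $W_\epsilon K$ converges in the Grassmannian. Conditions (a) and (b) are polynomial equations in $(Y,Z)$, so they hold in the limit. We may therefore assume that $Z=uz^T$.

Now $\det(M+Y+\theta Z)$ is affine in $\theta$, and by (a) it equals $\theta$. Put $B=M+Z$ and fix $Y\in K$. Since $\det(B+sY)=1$, the matrix $R(s)=(B+sY)^{-1}$ is a polynomial in $s$. Let $e$ be its degree.

By the formula for a rank-one update of a determinant, the small root $\theta$ of $\det(M+sY+\Delta+\theta Z)$ satisfies
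$$z^T(B+sY+\Delta)^{-1}u=\frac1{1-\theta}.$$
Take $\Delta=xy^T$ and compare the terms of degree $m$ in $\Delta$. By (b),
$$(z^TRx)\,(y^TRx)^{m-1}\,(y^TRu)$$
has degree at most $m(t-1)$ in $s$. For generic $x$ and $y$, the outer factors are nonzero and $y^TRx$ has degree $e$. So $(m-1)e\le m(t-1)$ for every $m$, which forces $e\le t-1$.

Since $R(s)=\sum_i(-s)^i(B^{-1}Y)^iB^{-1}$, we get $(B^{-1}Y)^t=0$. Apply Theorem 2.1 to $B^{-1}K$. □

### 3.2 Critical measurements

Call $\ell_j$ *critical* if the determinant vanishes identically on $\Lambda_{j-1}\cap\{\ell_j=a\}$ for some real $a$.

**Lemma 3.2.** *If a $t$-round algorithm makes $k<Q_t(n)$ measurements, then almost surely none of them is critical.*

*Proof.* Suppose otherwise. Stop at a critical measurement, and pass to an event of positive probability on which the round sizes up to that point are fixed. Since $Q_t(n)$ is nonincreasing in $t$, we may assume that the critical measurement is $\ell_k$ and that it ends round $t$.

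Let $L_i$ and $c_i$ be the functionals and answers of round $i$. Write $c_t=(c_t',c_t'')$, where $c_t''$ is the answer to $\ell_k$. On $\Lambda_{k-1}$ we have $\det=(\ell_k-a)g$. By Lemma 2.1, almost surely $g$ has no complex zero on $\{\ell_k=a\}$, so $g$ is a nonzero constant there.

Call a history $(L_1,c_1,\dots,L_t,c_t')$ *winning* if its functionals are independent and such a factorization exists, with $a$ real and $g$ a nonzero constant on $\{\ell_k=a\}$. The algorithm produces a winning history with positive probability.

*Step 1: an analytic strategy.* Extend the definition backwards. A shorter history ending in functionals is winning if the answers that extend it to a winning history form a set with nonempty interior. A shorter history ending in answers, or the empty history, is winning if some next list of functionals extends it to a winning history.

All these sets are semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic set with empty interior is null, so a history that is not winning almost surely remains so. Hence the empty history is winning.

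Semialgebraic choice [6, Chapter 6] now gives semialgebraic functions $L_i(c_1,\dots,c_{i-1})$ that keep a winning history winning, and a semialgebraic choice of $a(c_1,\dots,c_t')$. By Fubini's theorem, this new strategy wins on a set of answers of positive measure. That set is semialgebraic, so it has an interior. Semialgebraic functions are analytic outside a set of lower dimension [5]. So there is an open set of winning answers on which $a$ and all the $L_i$ are analytic.

Put $h(c)=c_t''-a(c_1,\dots,c_t')$. Complete a point of this open set to a transcript $c^0$ with $h(c^0)=0$. Under the new strategy,
$$\text{every matrix whose transcript } c \text{ is near } c^0 \text{ and satisfies } h(c)=0 \text{ is singular.}\tag{3.1}$$
Let $L_i^0$ be the functionals at $c^0$, and let $M+K$ be the cell of $c^0$. Choose $Z$ that is annihilated by the first $k-1$ of these functionals but not by the last one, $\ell_k^0$. After scaling $Z$, condition (a) of Lemma 3.1 holds.

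*Step 2: error propagation.* Fix $Y\in K$ and run the new strategy on
$$A=M+\eta^{-1}Y+\eta^{t-1}\Delta+\theta Z.$$
We claim that $c_i=c_i^0+\eta^{t-i}w_i(\eta,\Delta,\theta)$, where $w_i$ is analytic near the origin and $w_i(\eta,0,\theta)=\theta L_i^0Z$. Note that $L_i^0Z=0$ for $i<t$.

Assume the claim for the rounds before $i$. Then $L_i-L_i^0=\eta^{t-i+1}\tilde L_i$, where $\tilde L_i$ is analytic and vanishes at $\Delta=0$. (For $i=1$ we have $\tilde L_1=0$.) Since $L_i^0Y=0$,
$$c_i-c_i^0=L_i^0(A-M)+(L_i-L_i^0)A=\eta^{t-1}L_i^0\Delta+\theta L_i^0Z+\eta^{t-i}\tilde L_i(\eta A).$$
The matrix $\eta A$ is polynomial in $(\eta,\Delta,\theta)$, so the claim follows.

Thus $h(c)$ is analytic in $(\eta,\Delta,\theta)$, and it equals $\theta\,\ell_k^0(Z)$ when $\Delta=0$. By the implicit function theorem, $h(c)=0$ has an analytic solution $\theta=\phi(\eta,\Delta)$ near the origin, with $\phi(\eta,0)=0$. By (3.1), this value of $\theta$ makes $A$ singular for small $\eta\ne0$. Writing $\phi_m$ for the part of $\phi$ of degree $m$ in $\Delta$, we obtain
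$$\theta_m(M+sY,Z;\Delta)=s^{m(t-1)}\phi_m(1/s,\Delta)=O(s^{m(t-1)})\qquad(s\to\infty).$$
This is condition (b). Lemma 3.1 gives $n^2-k=\dim K\le n^2-Q_t(n)$, a contradiction. □

### 3.3 General $d$

Let $1\le d<n$. Let $\mathcal M$ be the manifold of real $n\times n$ matrices of rank $d$, and let $\mu$ be the law of $UV^T$ for independent $U,V\sim\mathcal G(n,d)$. On pairs of full rank, $(U,V)\mapsto UV^T$ is a submersion onto $\mathcal M$. So $\mu$ has a positive, lower semicontinuous density $\psi$ with respect to volume on $\mathcal M$.

For a list $L$ of functionals, let $\mathcal M_L$ be the open set on which $L|_{\mathcal M}$ is a submersion, and let $J_L$ be the Jacobian of this map. Let $\mu_{L,c}$ be the measure with density $\psi/J_L$ on the fibre $\mathcal M_L\cap L^{-1}(c)$, and let $\rho_L(c)$ be its total mass.

The function $\rho_L(c)$ is lower semicontinuous in $(L,c)$. Indeed, on $\mathcal M_L$ the density $\psi$ is an increasing limit of continuous functions of compact support. The fibre integral of each of these is continuous near $(L,c)$.

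Say that the first $j$ measurements are *transversal at $M$* if $M\in\mathcal M_{L_c}$, where $c\in\mathbb R^j$ lists the answers on $M$. Equivalently, their span contains no nonzero matrix $P$ that is normal to $\mathcal M$ at $M$, meaning $M^TP=0$ and $PM^T=0$. Let $\mathcal T_j$ be the set of such $M$.

For every $c$ and every further functional $\ell$, the coarea formula on the fibre gives
$$\mu_{L,c}\big|_{\mathcal M_{(L,\ell)}}=\int_{\mathbb R}\mu_{(L,\ell),(c,a)}\,da.$$
Here $\ell$ may depend on $c$. Induction on $j$ therefore gives, for any adaptive algorithm,
$$\mu|_{\mathcal T_j}=\int_{\mathbb R^j}\mu_{L_c,c}\,dc.\tag{3.2}$$

**Lemma 3.3.** *If a $t$-round algorithm makes $k<Q_t(d+1)$ measurements, then $\mu(\mathcal T_k)=1$.*

*Proof.* First let $n=d+1$, and suppose inductively that $\mu(\mathcal T_{j-1})=1$. By Lemma 3.2, $\ell_j$ is not critical for almost every $c\in\mathbb R^{j-1}$. Fix such a $c$.

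The fibre carrying $\mu_{L_c,c}$ is a real analytic hypersurface in $\Lambda_{j-1}$. If the derivative of $\ell_j$ along it vanished on a set of positive volume, then $\ell_j$ would be constant on a connected component. That component would be an open piece of a hyperplane $\{\ell_j=a\}$. The determinant would then vanish on the whole hyperplane, making $\ell_j$ critical. So $\mu_{L_c,c}$ is carried by $\mathcal T_j$, and (3.2) gives $\mu(\mathcal T_j)=1$.

For general $n$, draw $M\sim\mu$. Choose uniformly random unit vectors $x$ and $y$ orthogonal to its column space and row space respectively. Let $S,T\in\mathbb R^{n\times(d+1)}$ be uniformly random orthonormal bases of these two spaces enlarged by $x$ and $y$. Then $M=SM'T^T$, where $M'=S^TMT$.

By rotational invariance, $M'$ is independent of $(S,T)$. Its law is invariant under rotations on both sides, and its $d$ nonzero singular values have a joint density. So $M'$ has a density on the rank-$d$ matrices of order $d+1$.

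For fixed $S$ and $T$, running the algorithm on $SA'T^T$ defines a $t$-round algorithm on matrices $A'$ of order $d+1$. By the first case, its measurements almost surely span no nonzero normal at $M'$. But suppose that the original measurements span a nonzero normal $P$ at $M$. Then $x^TPy\ne0$ almost surely, so $S^TPT$ is a nonzero normal at $M'$ in that span. Hence this event has probability zero. □

**Theorem 3.1.** *Let $1\le d<n$, $k<Q_t(d+1)$ and $\zeta>0$. There is a $\gamma>0$ such that, for every $t$-round algorithm making $k$ measurements, the transcripts on $UV^T$ and on $UV^T+\gamma G$ are within $\zeta$ in total variation. Here $G\sim\mathcal G(n,n)$ is independent of $U$ and $V$.*

*Proof.* By (3.2) and Lemma 3.3, the transcript on $UV^T$ has density $\rho_{L_c}(c)$.

Fix $G$ and repeat the derivation of (3.2) with each answer translated. This shows that the law of the transcript on $UV^T+\gamma G$ dominates the measure with density $\rho_{L_c}(c-\gamma L_cG)$. So the two laws satisfy
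$$1-d_{TV}\ge\int\Phi(L_c,c,\gamma)\,dc,\qquad \Phi(L,c,\gamma)=\min\big\{\rho_L(c),\ \mathbb E_G\,\rho_L(c-\gamma LG)\big\}.$$
By Fatou's lemma, $\Phi$ is lower semicontinuous. At $\gamma=0$ the integral equals 1 for every algorithm. By Lemma 2.3, it exceeds $1-\zeta$ for all algorithms once $\gamma$ is small enough. □

The lower bounds in the first three rows of Table 1 follow.

**Theorem 3.2.** *Suppose that a randomized $t$-round algorithm makes $k$ measurements and succeeds with probability at least $p>1/2$ on every admissible input.*

1. *If it distinguishes rank at most $d$ from rank $n$, where $0\le d<n$, then $k\ge Q_t(d+1)$.*
2. *If it outputs $r$ with $r\le\operatorname{rank}A\le\alpha r$, then $k\ge Q_t(\lceil n/\alpha\rceil)$.*
3. *If it computes $\det A$, or solves $Ax=b$ for invertible $A$ and a fixed $b\ne0$, then $k\ge Q_t(n)$.*

*Proof.* Part 1 is trivial for $d=0$. Otherwise it follows from Theorem 3.1 with $\zeta<2p-1$, since $UV^T+\gamma G$ is almost surely invertible. Part 2 follows from the case $d=\lceil n/\alpha\rceil-1$, and the bound for the determinant from the case $d=n-1$.

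For a linear solver, take $d=n-1$ and consider the event that the output $x$ satisfies $A'x=b$ for *every* $A'\in\Lambda_k$. This event is determined by the seed and the transcript. On $UV^T+\gamma G$ it has probability at least $p$, because a proper affine subspace of the cell has conditional probability zero. On $UV^T$ it has probability zero, because $b$ is almost surely outside the column space. If $k<Q_t(n)$, this contradicts Theorem 3.1. □

## 4 Sketching Algorithms

Split $D$ rows into consecutive blocks of sizes $b_1,\dots,b_t$ as in the definition of $Q_t(D)$, omitting empty blocks.

**Algorithm 1** Block elimination on $B\in\mathbb R^{D\times D}$.

1. Set $V_0=\mathbb R^D$.
2. In round $i$, measure each row of block $i$ on a basis of $V_{i-1}$. Let $V_i\subseteq V_{i-1}$ be the common kernel of these rows.
3. Stop when $\dim V_i>\dim V_{i-1}-b_i$ or when no blocks remain. Return $D-\dim V_i$.

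**Theorem 4.1.** *For $D\le n$, one can compute $\min\{\operatorname{rank}A,D\}$ with probability 1 using $t$ rounds and $Q_t(D)$ measurements. With $t$ rounds and $Q_t(n)$ measurements, one can deterministically compute $\det A$, or solve $Ax=b$ for invertible $A$.*

*Proof.* Algorithm 1 makes at most $\sum_i b_i(b_i+\dots+b_t)=Q_t(D)$ measurements, and it returns the rank of the rows it has processed. Run it on $B=SAT$, where $S\sim\mathcal G(D,n)$ and $T\sim\mathcal G(n,D)$. With probability 1, the first $j$ rows of $B$ have rank $\min\{j,\operatorname{rank}A\}$ for every $j\le D$. This proves the first claim.

Next take $B=A$. If some block is deficient, then $\det A=0$. Otherwise choose a complement $C_i$ of $V_i$ in $V_{i-1}$. With respect to the decomposition $\bigoplus_i C_i$, the matrix is block triangular with known diagonal blocks, which gives its determinant.

To solve $Ax=b$, multiply on the left by a known invertible matrix so that $b=e_n$. The solution lies in the common kernel of all blocks but the last, and the last block has been measured on that space. □

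Taking $D=d+1$ or $D=\lceil n/\alpha\rceil$ gives the upper bounds for the rank in Table 1.

**Algorithm 2** The characteristic polynomial.

1. Set $v_1=e_1$. For $j=1,\dots,n-1$, use $n-j$ measurements to find the component of $Av_j$ orthogonal to $v_1,\dots,v_j$. Normalize it to get $v_{j+1}$. If it is zero, take any unit vector orthogonal to $v_1,\dots,v_j$.
2. Let $H_{ij}=v_i^TAv_j$ and $m=\lceil n/2\rceil$. Measure every $H_{ij}$ with $i\le j$, except those with $i\le m\le j$.
3. Obtain each of the $n$ nonleading coefficients of $\det(zI-H)$ with one more measurement.

**Theorem 4.2.** *Algorithm 2 computes the characteristic polynomial of every $A$ with at most $n^2-\lfloor(n-1)^2/4\rfloor$ measurements.*

*Proof.* The matrix $H$ is similar to $A$. It satisfies $H_{ij}=0$ for $i>j+1$, and its subdiagonal is known after step 1.

In a nonzero term of the expansion of $\det(zI-H)$, columns $1,\dots,m-1$ are all matched to rows among $1,\dots,m$. So the term uses exactly one position $(i,j)$ with $i\le m\le j$. After step 2, each coefficient is therefore a known affine function of the unmeasured entries, which justifies step 3.

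The total number of measurements is $n^2-m(n+1-m)+n=n^2-\lfloor(n-1)^2/4\rfloor$. □

## 5 Lower Bounds for Eigenvalues and Singular Values

Throughout this section $n\ge2$.

### 5.1 Eigenvalues

Let $\chi(A,z)=\det(zI-A)$, and let $\delta(A)$ be its discriminant. The monodromy group of $\chi$ on $\mathbb C^{n\times n}$ is $S_n$, and $\delta$ is squarefree (Appendix C).

Triangular matrices show that the spectrum can be constant along $\binom n2$ directions. When the eigenvalues are all conjugate, only about half as many are possible.

**Theorem 5.1.** *Let $\Lambda\subseteq\mathbb C^{n\times n}$ be an affine space on which $\chi$ has monodromy group $S_n$. Let $K$ be a linear space of directions of $\Lambda$ such that $\chi(A+Y,z)=\chi(A,z)$ for all $A\in\Lambda$ and $Y\in K$. Then $\dim K\le\lfloor(n-1)^2/4\rfloor$.*

*Proof.* Let $\tilde\Lambda$ be the connected complex manifold of matrices $A\in\Lambda$ with distinct, ordered eigenvalues $\lambda_1,\dots,\lambda_n$. At a point of $\tilde\Lambda$, write $Y_{il}$ for the entries of $Y$ in a basis of eigenvectors. Whether an entry vanishes does not depend on how the basis is scaled.

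*Symmetry.* For a set $P$ of positions, the dimension of
$$\{Y\in K:\ Y_{il}=0\text{ for all }(i,l)\in P\}\tag{5.1}$$
is constant outside a proper analytic subset of $\tilde\Lambda$. The group $S_n$ acts on $\tilde\Lambda$ by relabelling, so this generic dimension does not change when the indices in $P$ are permuted.

Also, $\lambda_1$ is not locally an affine function on $\Lambda$, since the monodromy moves it. Fix a point at which all the dimensions (5.1) are generic and the Hessian of $\lambda_1$ on $\Lambda$ is nonzero.

*Isotropy.* The derivative of $\lambda_i$ in direction $Y$ is $Y_{ii}$, so every $Y\in K$ has zero diagonal. Define
$$\pi(Y)=(Y_{1l},Y_{l1})_{l=2}^n\in(\mathbb C^2)^{n-1}.$$
By second-order perturbation theory, the Hessian of $\lambda_1$ is $\beta(\pi Y,\pi Z)$, where
$$\beta\big((x_l,y_l)_l,(x_l',y_l')_l\big)=\sum_{l=2}^n\frac{x_ly_l'+x_l'y_l}{\lambda_1-\lambda_l}.$$
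This form is nondegenerate. In each of the $n-1$ planes, its only isotropic lines are the two axes.

Let $E=\pi(K)$. Since $\lambda_1$ is constant along $K$, the space $E$ is orthogonal to $\pi Z$ for every direction $Z$ of $\Lambda$. In particular $\beta$ vanishes on $E$. Some $\pi Z$ is not isotropic, and its orthogonal complement is nondegenerate of dimension $2n-3$. Therefore
$$\dim E\le n-2.\tag{5.2}$$

*Counting.* For $S\subseteq\{2,\dots,n\}$, let $E_S$ consist of the vectors of $E$ supported on the planes indexed by $S$. For $T\subseteq\{1,\dots,n\}$, let $K_T$ consist of the matrices of $K$ supported on $T\times T$. By symmetry we can write
$$\dim E_S=h(|S|),\qquad\dim K_T=g(|T|-1).$$

If $|S|=j$ and $l\in S$, the increment $h(j)-h(j-1)$ is the dimension of the projection of $E_S$ to plane $l$. So the increments lie in $\{0,1,2\}$ and are nondecreasing in $j$.

We have $g(0)=0$, and $\pi$ maps $K_{S\cup\{1\}}$ into $E_S$ with kernel $K_S$. Hence $g(j)-g(j-1)\le h(j)$. We claim that
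$$g(j)>0\quad\Longrightarrow\quad h(j)\le2j-n.\tag{5.3}$$
The theorem follows from this, because then
$$\dim K=g(n-1)\le\sum_{j=1}^{n-1}\max\{2j-n,0\}=\Big\lfloor\frac{(n-1)^2}4\Big\rfloor.$$

To prove (5.3), suppose that $g(j)>0$ and let $|S|=j$. Some off-diagonal entry is not identically zero on $K_{S\cup\{1\}}$. By symmetry, the same is true of every off-diagonal entry with both indices in $S\cup\{1\}$. So for each $l\in S$, the projection of $E_S$ to plane $l$ is contained in neither axis. In particular, the increment at $j$ is at least 1.

*Case 1: $j=n-1$, or the increment at $j+1$ is 2.* All increments after $j$ equal 2. By (5.2),
$$h(j)=h(n-1)-2(n-1-j)\le2j-n.$$

*Case 2: the increments at $j$ and $j+1$ are both 1.* For $l\in S$, the projection of $E_S$ to plane $l$ is a non-isotropic line. This line does not depend on the $j$-set $S\ni l$. Indeed, two such sets that differ by one exchange lie in a common $(j+1)$-set, whose projection is also a line.

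Let $E'$ be the span of all $E_S$ with $|S|=j$. It lies in the direct sum of these $n-1$ lines, on which $\beta$ is nondegenerate. So $\dim E'\le(n-1)/2$.

On the other hand, fix one $j$-set $S$. Then $E'$ contains $E_S$. For each $l\in\{2,\dots,n\}\setminus S$, it also contains a vector supported on $S\cup\{l\}$ with nonzero component in plane $l$. Thus
$$h(j)+(n-1-j)\le\frac{n-1}2.$$
Since $h(j)\ge1$, we conclude that $h(j)\le2h(j)-1\le2j-n$. □

**Theorem 5.2.** *Let $A\sim\mathcal G(n,n)$ and $k<n^2-\lfloor(n-1)^2/4\rfloor$. An algorithm making $k$ adaptive measurements outputs an eigenvalue of $A$ with probability 0. Moreover, for each $\zeta>0$ there is an $\epsilon=\epsilon(n,\zeta)>0$ such that every such algorithm comes within $\epsilon$ of an eigenvalue with probability at most $\zeta$. For one round, both statements hold whenever $k<n^2$.*

*Proof.* We show that, almost surely, no complex number is an eigenvalue of every matrix in $\Lambda_k$. Each possible output is then correct with conditional probability zero, because a nonzero polynomial on $\Lambda_k$ vanishes only on a null set.

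Almost surely, $\delta$ is squarefree on every cell (Lemma 2.1), and the conclusion of Lemma 2.2 holds. Also, the set of $a\in\mathbb C$ for which $\delta$ is constant on $\Lambda_{j-1}\cap\{\ell_j=a\}$ is either finite or all of $\mathbb C$. So almost surely, if $\delta$ is constant on $\Lambda_j$, then it is constant on each parallel hyperplane of $\Lambda_{j-1}$.

Suppose that these events hold and that the matrices in $\Lambda_k$ have a common eigenvalue. Then $\Gamma(\Lambda_k)\ne S_n$. Let $j$ be the first index with $\Gamma(\Lambda_j)\ne S_n$. This group lies in $A_n$, so $\delta$ is a square on $\Lambda_j$. Being squarefree, it is a nonzero constant there. It is therefore a nonzero constant on all but finitely many parallel hyperplanes of $\Lambda_{j-1}$.

Each of these hyperplanes is simply connected, so the eigenvalues are polynomials on it. Their differences never vanish, and hence are constant. So on that hyperplane, each eigenvalue equals $(\operatorname{tr}A)/n$ plus a constant.

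Let $K$ be the complexification of $\{Y\in K_j:\operatorname{tr}Y=0\}$. By the preceding paragraph and continuity, adding an element of $K$ preserves $\chi$ throughout $\Lambda_{j-1}$. Since one eigenvalue is constant on $\Lambda_k\subseteq\Lambda_j$, so is the trace, and $K_k\subseteq K$. Theorem 5.1 applied to $\Lambda_{j-1}$ gives $n^2-k\le\lfloor(n-1)^2/4\rfloor$, a contradiction.

In one round, $K_k$ is a fixed space. The argument above shows that a common eigenvalue makes the whole spectrum constant on $\Lambda_k$, and hence also $\operatorname{tr}A^2$. Then $\operatorname{tr}(AY)=0$ for all $Y\in K_k$. This has probability zero unless $K_k=0$.

For finite accuracy, let $\varphi$ be the density of $N(0,I_k)$ and put
$$\Phi(L,c,\epsilon)=\varphi(c)\min_{z\in\mathbb C\cup\{\infty\}}\Pr\{\text{no eigenvalue of }A\text{ is within }\epsilon\text{ of }z\mid LA=c\}.$$
Under the conditioning, $A=L^Tc+(I-L^TL)G$ with $G\sim\mathcal G(n,n)$. The event is open in $(A,z,\epsilon)$, and $z$ ranges over a compact space. So $\Phi$ is lower semicontinuous by Fatou's lemma.

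The integral $\int\Phi(L_c,c,\epsilon)\,dc$ is a lower bound on the failure probability, and we have shown that it equals 1 at $\epsilon=0$. Apply Lemma 2.3, with $t=k$ or $t=1$. □

### 5.2 Singular values and singular vectors

Let $F(A,z)=\det(zI-A^TA)$. This polynomial is 3-regular, and its monodromy group is $S_n$ (Appendix C).

**Theorem 5.3.** *Let $A\sim\mathcal G(n,n)$ and $k<n^2$. An algorithm making $k$ adaptive measurements outputs a singular value of $A$ with probability 0, and likewise for a unit singular vector. For each $\zeta>0$ there is an $\epsilon=\epsilon(n,\zeta)>0$ such that every such algorithm comes within $\epsilon$ of one with probability at most $\zeta$.*

*Proof.* By transposing, it suffices to treat singular values and right singular vectors. Suppose that a number $\sigma$ or a unit vector $v$ is correct with positive conditional probability on $\Lambda_k$. Then $\sigma^2$, or $v^TA^TAv$, is a polynomial root of $F$ on $\Lambda_k$. By Lemma 2.2, outside a null event the monodromy group is then trivial. So
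$$F(A,z)=\prod_{i=1}^n\big(z-q_i(A)\big)\qquad\text{on }\Lambda_k$$
for some polynomials $q_i$.

By Lemma 2.1 these factors have no common zeros, so the differences $q_i-q_l$ are nonzero constants. The $q_i$ are thus pairwise coprime. Their product is $(\det A)^2$, which is almost surely not identically zero on $\Lambda_k$. Hence $q_1=p_1^2$ and $q_2=p_2^2$ for some complex polynomials $p_1,p_2$.

Now $(p_1-p_2)(p_1+p_2)$ is a nonzero constant, so $p_1$ is constant. It follows that every $q_i$ is constant, and so is $\|A\|_F^2=\sum_iq_i$. A real affine space contained in a sphere is a single point. Hence $k=n^2$, a contradiction.

The statement for finite accuracy follows from Lemma 2.3 exactly as in Theorem 5.2. For vectors, the output ranges over the unit sphere. □

In particular, for small enough $\epsilon$ depending on $n$, an algorithm that $(1+\epsilon)$-approximates the operator norm needs as many measurements as one that learns $A$. The same holds for approximating the top singular vector within $\epsilon$.

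# Appendices

## A Proofs of Lemmas 2.1–2.3

*Proof of Lemma 2.1.* Let $f$ be $r$-regular on a complex affine space, and let $\ell$ be a nonconstant affine function. It suffices to show that $f$ is $r$-regular on $H_a=\{\ell=a\}$ for all but finitely many $a$.

A point of $\Sigma(f|_{H_a})$ either lies in $\Sigma(f)$ or is a critical point of $\ell$ on the smooth variety $\{f=0\}\setminus\Sigma(f)$. A polynomial on a smooth complex variety has finitely many critical values, so the second case occurs for only finitely many $a$.

Consider an irreducible component of $\Sigma(f)$. If $\ell$ is constant on it, it meets only one $H_a$. Otherwise its intersection with each $H_a$ has smaller dimension. The codimension bound is therefore preserved. □

*Proof of Lemma 2.2.* Let $O$ be the complement of the zero set of the discriminant in a complex affine space $\Lambda$, and let $\ell$ be a nonconstant affine function. The map $\ell:O\to\mathbb C$ is a locally trivial fibration over some cofinite set $B$ [17, Corollary 5.1].

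For $a\in B$, the image of $\pi_1(O\cap\{\ell=a\})$ in $\pi_1(O\cap\ell^{-1}(B))$ is normal, by the homotopy exact sequence. The latter group maps onto $\pi_1(O)$, since only a complex hypersurface has been removed. Hence $\Gamma(\Lambda\cap\{\ell=a\})$ is normal in $\Gamma(\Lambda)$.

It follows that almost surely every $\Gamma(\Lambda_j)$ is subnormal in $S_n$. (This is a semialgebraic property of the cell, since the group can be read from the factorization of the Galois resolvent.) The subnormal subgroups of $S_n$ are $S_n$, $A_n$ and the trivial group, together with the normal Klein four-group and its subgroups when $n=4$. All the proper ones lie in $A_n$, and only the trivial one fixes a point. □

*Proof of Lemma 2.3.* Compute the optimal value by backward induction over the rounds, as a function of the history and $\gamma$. Integrating over the answers of a round preserves lower semicontinuity, by Fatou's lemma.

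The lists of functionals available in a round, of all permitted lengths, form a compact set that depends on the history with closed graph. Minimizing over such a set preserves lower semicontinuity, and a minimizer can be chosen as a Borel function of the history [4, Proposition 7.33]. So the value of the recursion is lower semicontinuous and is attained by an algorithm. No algorithm does better, so this value is $v(\gamma)$. □

## B Proof of Theorem 2.1

The identity $N^t=0$ extends to the complexification of $\mathcal N$. The complex subspaces of dimension $\dim\mathcal N$ that satisfy it form a projective variety, invariant under conjugation. By Borel's fixed point theorem, one of them, $\mathcal N'$, is invariant under conjugation by invertible upper triangular matrices.

Invariance under diagonal matrices implies that $\mathcal N'$ is spanned by diagonal matrices and matrix units $E_{ij}$. It contains no nonzero diagonal matrix. It also contains no $E_{ji}$ with $i<j$, since it would then contain $[E_{ij},E_{ji}]=E_{ii}-E_{jj}$.

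So $\dim\mathcal N'$ is the number of edges in the graph $\{\{i,j\}:i<j,\ E_{ij}\in\mathcal N'\}$. A clique $i_0<\dots<i_t$ would give $N=\sum_{a=1}^tE_{i_{a-1}i_a}\in\mathcal N'$ with $N^t\ne0$. Turán's theorem now bounds the number of edges by $n^2-Q_t(n)$. □

## C Omitted Details in Section 5

**The polynomial $\chi$.** The matrices with distinct ordered eigenvalues are the matrices $X\operatorname{diag}(\lambda)X^{-1}$, where $X$ is invertible and the $\lambda_i$ are distinct. They form a connected set, so the monodromy group is $S_n$.

The zero set of $\delta$ consists of the conjugates of upper triangular matrices whose first two diagonal entries agree. This set is irreducible, so $\delta$ is a power of an irreducible polynomial. Along the line
$$\begin{pmatrix}0&1\\ s&0\end{pmatrix}\oplus\operatorname{diag}(1,\dots,n-2),$$
it has a simple zero at $s=0$. Hence $\delta$ is squarefree.

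**The polynomial $F$.** Suppose that $A$ is complex and $A^TA$ has distinct nonzero eigenvalues. Diagonalizing $A^TA$ gives $A=UDV^T$ with $U,V\in SO_n(\mathbb C)$ and $D$ diagonal. Here $D^2$ can list the eigenvalues in any prescribed order, and signs are absorbed into $D$. These triples $(U,D,V)$ form a connected set, so the monodromy group is $S_n$.

To check 3-regularity, let $(A,z)\in\Sigma(F)$.

If $z=0$, then $\det A=0$. The equation $\partial_zF=0$ says that the sum of the squares of the minors of order $n-1$ of $A$ vanishes. That sum is not divisible by the irreducible polynomial $\det A$. Together with $z=0$, these conditions have codimension 3.

If $z\ne0$, put $P=zI-A^TA$. The vanishing of the derivative in $A$ gives $A\operatorname{adj}P=0$. Since $P\operatorname{adj}P=0$, we get $z\operatorname{adj}P=0$, so $P$ has corank at least 2. Such matrices have codimension 3 among symmetric matrices.

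It remains to check that, for fixed $z\ne0$, the map $A\mapsto P$ is transversal to each manifold of symmetric matrices of fixed rank. A symmetric matrix $R$ normal to this manifold at $P$ satisfies $PR=0$. If $R$ also annihilates the image of the derivative, then $AR=0$. So $zR=PR+A^TAR=0$, and $R=0$. This part of $\Sigma(F)$ therefore also has codimension at least 3. □
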